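\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local Empirical Risks Are Not Enough:\\ The Exact Statistical Rate of Federated Minimax Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately $m$ agents, each holding $n$ samples from its own distribution, can learn a convex-concave game. The usual approach replaces each dataset by its local empirical risk and then runs a federated minimax solver. We prove that the replacement itself loses statistical information, and we determine how much. Among all estimators that are functions of the local empirical risks, with unlimited computation and communication, the optimal dimension-free population duality gap for Lipschitz losses is
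$\Theta(\min\{(mn)^{-1/3},\,m^{-1/2}n^{-1/4}\})$.
The raw samples allow $\Theta((mn)^{-1/2})$, and for minimization there is no such loss. We also obtain the exact rate at every level of smoothness, for both convex-concave and strongly-convex-strongly-concave losses. The lower bound is information-theoretic and holds for bilinear games. When $m\gg\sqrt n$, the exact empirical solution is suboptimal even within this class of estimators, while the biased fixed point of local proximal steps (FedProx) is optimal for Lipschitz losses. Finally, taking the proximal step on each sample restores the unrestricted optimal rate, and the resulting point can be computed by a linearly convergent federated method.
\end{abstract}

\section{Introduction}

Minimax problems arise in adversarial training, robust estimation and agnostic federated learning \cite{Mohri19}. In the federated setting the data are divided among $m$ agents. Agent $i$ averages a loss over its $n$ samples to form a local empirical risk $f_i(x,y)$, and the agents cooperate to solve $\min_x\max_y\frac1m\sum_i f_i(x,y)$.

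Sun and Wei \cite{SunWei22} studied both halves of this procedure. They showed that local descent ascent steps with a constant stepsize have biased fixed points, and their algorithm FedGDA-GT removes the bias and converges linearly. They also bounded the difference between the empirical and population risks through Rademacher complexity and covering numbers. The purpose of both results is to learn the population game accurately. This leads to a basic question: \emph{how accurately can that game be learned from the functions $f_1,\dots,f_m$?}

For minimization, nothing is lost by passing to these functions. Regularized empirical risk minimization attains the optimal rate $N^{-1/2}$, where $N=mn$, in every dimension \cite{SSSS09}. For games the same rate is attained by stochastic approximation \cite{NJLS09}, which uses the samples one at a time. The stability bounds for empirical saddle points in \cite{ZHWZ21,Lei21,OPZZ22} are weaker, since they either control a weaker notion of gap or deteriorate with the smoothness constant.

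We show that some deterioration is unavoidable for every method built on $f_1,\dots,f_m$, and we find its exact size. For $1$-Lipschitz, $L$-smooth convex-concave losses on a domain of unit radius, the best worst-case duality gap of any function of $f_1,\dots,f_m$ has order
\begin{equation}\label{eq_intro}
\sqrt{\frac{1+\min\{L,\ N^{1/3},\ n^{1/2}\}}{N}} .
\end{equation}
The lower bound places no restriction on oracles, local steps, rounds or message lengths. It holds because different populations, with no good solution in common, can generate identical local empirical risks.

\subsection{Related work}

\paragraph{Federated minimax learning}
Most work in this area concerns the cost of optimization \cite{Deng21,SunWei22,ZCSL24,Luo26}. The full-gradient versions of these methods fall under our lower bound. FedProx was introduced for minimization in \cite{FedProx}. Pathak and Wainwright \cite{FedSplit} characterized its biased fixed points and proposed FedSplit to remove the bias. Su, Xu and Yang \cite{SXY23} showed that the bias need not harm estimation in kernel regression. We find that in games it can improve the worst-case rate by a polynomial factor.

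\paragraph{Generalization of minimax learning}
For $G$-Lipschitz, $\mu$-strongly-convex-strongly-concave losses with condition number $\kappa$, Zhang et al.\ \cite{ZHWZ21} bounded the expected duality gap of the empirical saddle point by $\mathcal O(\kappa G^2/(\mu N))$. They asked whether the factor $\kappa$ can be improved. Further stability bounds appear in \cite{Lei21,OPZZ22,ZCJ24}, and stochastic approximation attains order $1/N$ \cite{Yan20}. Bassily, Guzm\'an and Menart \cite{BGM23} reach a nearly optimal gap by solving regularized empirical problems on about $\log N$ disjoint batches from one distribution.

Our upper bounds use three earlier ideas: examining the averaged output of a stable algorithm \cite{BGM23}; bounding second moments of generalization errors by decorrelation \cite{FV18,BKZ20,Lei23}; and using Moreau envelopes in stability analysis \cite{Lei23,Xiao24}.

\paragraph{Lower bounds in stochastic convex optimization}
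Unregularized empirical minimizers can overfit in high dimension \cite{SSSS09,Feldman16,BL26}. We borrow from this line of work the use of exponentially many coordinates to encode a sample. Amir et al.\ \cite{ACKL21} proved that full-batch first-order methods need many iterations to generalize. Those results concern particular estimators or a bounded number of queries, as they must, since a suitable function of the empirical risk is optimal for minimization. Our lower bound concerns the information in the empirical risks themselves.

\subsection{Our Contributions}
(1) We determine, up to universal constants, the best rate attainable from the local empirical risks, for all values of $m$, $n$ and the smoothness constant [see Section \ref{sec_rate}]. (2) We prove the lower bound by hiding the real sample among decoys that are built into the distribution [see Section \ref{sec_hard}]. (3) We show that the fixed point of local proximal steps attains the optimal rate in the many-agent regime, where it outperforms the exact solution [see Section \ref{sec_gen}]. (4) We show that a sample-wise version of this fixed point has the unrestricted optimal rate and can be computed at a linear rate [see Section \ref{sec_alg}].

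\textbf{Notations.} All norms are Euclidean, and linear maps carry the operator norm. We write $z=(x,y)$, $\Z=\X\times\Y$ and $a_+=\max\{a,0\}$. A set with $r$ elements is an $r$-set. Constants hidden by $\mathcal O$, $\Omega$ and $\Theta$ are universal. All losses and estimators are assumed measurable.

\section{Problem Setup}

Let $\X$ and $\Y$ be compact convex subsets of Euclidean spaces. Agent $i$ holds samples $\xi_{i,1},\dots,\xi_{i,n}$ from an unknown distribution $P_i$, and all $N=mn$ samples are independent. For a known loss $l$, define
\[
f_i(z)=\frac1n\sum_{j=1}^n l(z;\xi_{i,j}),\qquad R_i(z)=\E_{\xi\sim P_i}\,l(z;\xi),\qquad f=\frac1m\sum_{i=1}^m f_i,\qquad R=\frac1m\sum_{i=1}^m R_i .
\]
The worst-case population risk and the population duality gap are
\[
Q(x)=\max_{y\in\Y}R(x,y),\qquad \Gap(x,y)=Q(x)-\min_{x'\in\X}R(x',y).
\]
We have $\Gap(x,y)\ge Q(x)-\min_\X Q$. Our upper bounds are for the larger quantity and our lower bounds are for the smaller one.

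\begin{assumption}[Convexity and Lipschitz continuity]\label{as_lip}
For every $\xi$, the function $l(\cdot;\xi)$ is $G$-Lipschitz on $\Z$, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, where $\mu\ge0$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{as_smooth}
For every $\xi$, the function $l(\cdot;\xi)$ is differentiable near $\Z$. On $\Z$ its gradient is $L$-Lipschitz and has norm at most $G$. The value $L=\infty$ means that this assumption is dropped.
\end{assumption}

We consider two cases. In case (CC), $\mu=0$ and $\Z$ lies in the ball of radius $D$ about the origin. In case (SC), $0<\mu\le L$ and we put $\kappa=L/\mu$. The dimension is unrestricted in both.

\begin{definition}\label{def_est}
An \emph{objective-based estimator} is a possibly randomized map from the tuple of functions $(f_1,\dots,f_m)$ to a point $(\hat x,\hat y)\in\Z$. The map may depend on $\X,\Y,l,m,n$ and on the constants in the assumptions.
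\end{definition}

The definition covers every protocol in which agent $i$ accesses its data through $f_i$. Examples are FedGDA-GT, Local SGDA with full gradients, extragradient, proximal and higher-order methods, and all their combinations with regularization, averaging and early stopping. It does not cover methods that evaluate the loss on single samples or minibatches.

\section{The limits of learning from local empirical risks}

\subsection{The exact rate}\label{sec_rate}

Define
\begin{align}
\text{(CC)}\qquad r(m,n)&=GD\sqrt{\frac{k^*}{N}}, & k^*&=1+\min\Big\{\frac{LD}{G},\ N^{1/3},\ n^{1/2}\Big\},\label{eq_cc}\\
\text{(SC)}\qquad r(m,n)&=\frac{G^2k^*}{\mu N}, & k^*&=1+\min\Big\{\frac{\kappa^2}{N},\ N^{1/3},\ n^{1/2}\Big\}.\label{eq_sc}
\end{align}

\begin{theorem}\label{thm_main}
There are universal constants $c,C>0$ such that the following holds in both cases, for all $m,n\ge1$ and all values of the parameters.
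\begin{enumerate}
\item[(a)] There exist $\X,\Y,l$ satisfying Assumptions \ref{as_lip} and \ref{as_smooth} such that every objective-based estimator has, for some $P_1,\dots,P_m$,
\[
\E\,Q(\hat x)-\min_\X Q\ \ge\ c\,r(m,n).
\]
\item[(b)] For all $\X,\Y,l$ satisfying Assumptions \ref{as_lip} and \ref{as_smooth}, there is an objective-based estimator that has, for all $P_1,\dots,P_m$,
\[
\E\,\Gap(\hat x,\hat y)\ \le\ C\,r(m,n).
\]
\end{enumerate}
\end{theorem}

With access to the raw samples, the optimal rates are \eqref{eq_cc} and \eqref{eq_sc} with $k^*=1$ (see Corollary \ref{cor_sample}). Thus $k^*$ measures the price of summarizing the data by $f_1,\dots,f_m$. In case (SC), this price is bounded exactly when $\kappa=\mathcal O(\sqrt N)$ or $n=\mathcal O(1)$. For $L=\infty$ and $G=D=1$, the rate in case (CC) is
\[
(mn)^{-1/3}\quad\text{if } m\le\sqrt n,\qquad\qquad m^{-1/2}n^{-1/4}\quad\text{if } m\ge\sqrt n .
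\]
In the second regime, more agents help at the usual rate. More local data help only at the fourth root: halving the error takes sixteen times as many samples per agent.

Many solvers return a point that depends only on the average $f$. For them the division of the data among agents gives no benefit.

\begin{corollary}\label{cor_pooled}
For estimators that depend only on $f$, Theorem \ref{thm_main} holds with $r(1,N)$ in place of $r(m,n)$. The lower bound holds even when $P_1=\dots=P_m$.
\end{corollary}

This includes the exact empirical saddle point. In case (SC) with $L=\infty$ and $m\ge\sqrt n$, its worst-case error therefore exceeds that of the best objective-based estimator by a factor of order $(m/\sqrt n)^{1/3}$.

\subsection{Analysis of the hard instance}\label{sec_hard}

Part (a) of Theorem \ref{thm_main} follows from the next result by rescaling.

\begin{proposition}\label{prop_lower}
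Let $k\ge1$ be an integer with $k^2\le n$ and $k^3\le N$. Put $\epsilon=\sqrt{k/N}$ and let $\mu_0\in\{0,\epsilon/1000\}$. There are sets $\X,\Y$, with $\Z$ inside the ball of radius $15$, and a loss
\[
l(x,y;\xi)=\ip{y}{A_\xi x}+\frac{\mu_0}{2}\big(\|x\|^2-\|y\|^2\big)
\]
that satisfies Assumptions \ref{as_lip} and \ref{as_smooth} with $(G,L,\mu)=(30,10k,\mu_0)$, such that every objective-based estimator has
$\E\,Q(\hat x)-\min_\X Q\ge\epsilon/5$
for some $P_1,\dots,P_m$. This remains true if the estimator is given each $f_i$ on the whole ambient space.
\end{proposition}

The proof is in Appendix \ref{apx_lower}, and we describe the idea here. Consider an $m\times T$ array whose entries are random $n$-sets, with $T=100k^2$. The function $f_i$ is built from row $i$ and is affine in the empirical distribution of each entry of that row. Any one column can therefore be the real sample, while the other columns are fixed parameters of the distributions. All $T$ choices give the same $f_1,\dots,f_m$, so the estimator cannot tell which column is real.

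Each point of $\X$ is a mixture of candidate arrays, and the game has two parts. The first part charges order $\epsilon$ for a candidate that differs from the observed array in more than a $1/k$ fraction of the points. The second part charges order $\epsilon$, in the population only, for a candidate that agrees this closely with the real column. A learner who knows the real column avoids both charges by averaging over that column alone. A learner who does not know it must pay one of them.

For $m>1$ the first part requires care, because no agent's loss may depend on another agent's sample. We use a chain of linear equations, each averaged over the agents, whose solution contains tensor products of vectors held by different agents. This chain makes it costly to discard even a $1/k$ fraction of the agents.

\section{Proximal fixed points: generalization and convergence guarantees}

Throughout this section $\mu>0$. Case (CC) reduces to this one by adding a quadratic term to the loss, as shown in Appendix \ref{apx_main}.

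\subsection{Generalization bounds}\label{sec_gen}

For $\lambda>0$, a function $h$ as in Assumption \ref{as_lip}, and any point $z=(x,y)$ of the ambient space, let $\prox_h(z)$ be the unique saddle point of
\[
\min_{x'\in\X}\max_{y'\in\Y}\ h(x',y')+\frac{1}{2\lambda}\|x'-x\|^2-\frac1{2\lambda}\|y'-y\|^2 .
\]
Put $F_h(z)=(z-\prox_h(z))/\lambda$. The minimax version of FedProx is the iteration
\begin{equation}\label{eq_fedprox}
z\ \longleftarrow\ \frac1m\sum_{i=1}^m\prox_{f_i}(z).
\end{equation}
This map is a contraction by Lemma \ref{lem_prox}. Its fixed point $z_\lambda\in\Z$ is the unique zero of $\sum_iF_{f_i}$. In general $z_\lambda$ is not a saddle point of $f$.

\begin{theorem}\label{thm_prox}
Under Assumption \ref{as_lip}, for $0<\lambda\le1/\mu$,
\[
\E\,\Gap(z_\lambda)\le\lambda G^2+\frac{16G^2}{\lambda\mu^2m^2n}+\frac{99G^2}{\mu m\sqrt n}.
\]
In particular, $\lambda=1/(\mu m\sqrt n)$ gives $\E\,\Gap(z_\lambda)\le116\,G^2/(\mu m\sqrt n)$.
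\end{theorem}

The first term is the bias caused by the local steps. The second term, which grows as $\lambda\to0$, measures how much one agent's data can change the local gradients of the others. By Theorem \ref{thm_main}(a), the balance between them is optimal whenever $m\ge\sqrt n$ and $\kappa^2\ge N\sqrt n$. In all other regimes the exact solution is optimal, as the next bound shows.

\begin{proposition}\label{prop_emp}
Under Assumptions \ref{as_lip} and \ref{as_smooth}, the saddle point $z_{\rm emp}$ of $f$ satisfies
\[
\E\,\Gap(z_{\rm emp})\le\frac{G^2}{\mu N}\min\Big\{119N^{1/3},\ 33+\frac{8\kappa^2}{N}\Big\}.
\]
\end{proposition}

Theorem \ref{thm_prox} does not require the agents to have the same distribution. We may therefore apply it with every sample regarded as a separate agent, that is, with $(N,1)$ in place of $(m,n)$. Let $\tilde z_\lambda$ be the zero of $\sum_{i,j}F_{l(\cdot;\xi_{i,j})}$.

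\begin{corollary}\label{cor_sample}
Under Assumption \ref{as_lip}, the choice $\lambda=1/(\mu N)$ gives $\E\,\Gap(\tilde z_\lambda)\le116\,G^2/(\mu N)$. In case (CC), the same estimator applied to $l+\frac{G}{2D\sqrt N}(\|x\|^2-\|y\|^2)$ has expected gap $\mathcal O(GD/\sqrt N)$.
\end{corollary}

Both rates are optimal among all estimators, by the classical bounds recalled in Appendix \ref{apx_main}. The estimator $\tilde z_\lambda$ escapes Theorem \ref{thm_main}(a) because it smooths each loss before averaging.

\subsection{A linear-rate algorithm}\label{sec_alg}

Both fixed points can be computed without moving any data. Algorithm \ref{alg} applies Peaceman--Rachford splitting, in the federated form of \cite{FedSplit}, to smoothed local operators $F_i$. We take $F_i=F_{f_i}$ to compute $z^*=z_\lambda$, and $F_i=\frac1n\sum_jF_{l(\cdot;\xi_{i,j})}$ to compute $z^*=\tilde z_\lambda$.

\begin{algorithm}[h]
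\caption{Federated splitting with smoothed local operators}\label{alg}
\begin{algorithmic}[1]
\Require $z^0\in\Z$ and $\lambda\in(0,1/\mu]$; set $\gamma=\sqrt{2\lambda/\mu}$ and $a_i^0=z^0$ for all $i$
\For{$t=1,2,\dots$}
\State Agent $i$ solves $\zeta_i+\gamma F_i(\zeta_i)=a_i^{t-1}$ locally and sends $b_i^t=2\zeta_i-a_i^{t-1}$
\State The server broadcasts $\bar b^t=\frac1m\sum_ib_i^t$ and records $z^t=\mathrm{Proj}_\Z(\bar b^t)$
\State Agent $i$ sets $a_i^t=2\bar b^t-b_i^t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_conv}
Under Assumption \ref{as_lip}, for either choice of $F_i$, Algorithm \ref{alg} satisfies
\[
\|z^t-z^*\|\le\frac{8G}{\mu}\exp\Big(-t\sqrt{\lambda\mu/2}\Big).
\]
\end{theorem}

The gap is $\sqrt2G$-Lipschitz. Hence, up to a constant factor, the accuracy of Theorem \ref{thm_prox} is reached in $\mathcal O(m^{1/2}n^{1/4}\log 2N)$ rounds. The optimal accuracy of Corollary \ref{cor_sample} is reached in $\mathcal O(\sqrt N\log 2N)$ rounds. Each agent sends and receives one vector per round, and no smoothness is needed.

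\section{Conclusion}

We have determined the statistical rate of federated minimax learning from local empirical risks. It is polynomially worse than the rate available from the samples, and no optimization method can close the difference. When the agents are many and the losses are poorly conditioned, the bias of local proximal steps is an optimal form of regularization. Smoothing the individual losses removes the difference altogether.

Two questions remain open. First, our hard instance has dimension $\exp(\mathcal O(k^3\log 2N))$, and we do not know whether the lower bound persists in polynomial dimension. Second, for $m>1$ it uses different distributions at different agents. Some heterogeneity is necessary for large $m$, because the method of \cite{BGM23} is nearly optimal given the empirical risks of about $\log N$ identically distributed batches. The exact rate for a bounded number $m\ge2$ of identically distributed agents is not settled here.

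\appendix

\section{Proof of Proposition \ref{prop_lower}}\label{apx_lower}

We first take $\mu_0=0$. The quadratic term is added in the last step.

\subsection{Technical Lemmas}

We use a vector-valued form of the standard raising operators on the lattice of subsets. Let $\mathcal I$ be a finite ordered set of \emph{sites}, and let each site $s$ carry a Euclidean space $H_s$. Define the orthogonal sums
\[
\mathcal F_j=\bigoplus_{B\subseteq\mathcal I,\ |B|=j}\ \bigotimes_{s\in B}H_s,\qquad \mathcal F_0=\mathbb R .
\]
For $\psi_s\in H_s$, let $U(\psi_s):\mathcal F_{j-1}\to\mathcal F_j$ insert the factor $\psi_s$ into each summand with $s\notin B$ and send the other summands to zero. This operator is linear in $\psi_s$, and $\|U(\psi_s)\|\le\|\psi_s\|$. For a family $\psi=(\psi_s)_{s\in S}$ indexed by an $r$-set $S\subseteq\mathcal I$, put
\[
u_j(\psi)=\binom rj^{-1/2}\sum_{B\subseteq S,\ |B|=j}\ \bigotimes_{s\in B}\psi_s,\qquad \theta_{r,j}=\frac{\sqrt{j(r-j+1)}}{r}\le1 .
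\]
In particular $u_0(\psi)=1$. If all $\psi_s$ are unit vectors, then so is $u_j(\psi)$.

\begin{lemma}\label{lem_fock}
Let $\psi,\psi'$ be families indexed by the same $r$-set $S$, and let $1\le j\le r$.
\begin{enumerate}
\item[(i)] $\frac1r\sum_{s\in S}U(\psi_s)u_{j-1}(\psi)=\theta_{r,j}\,u_j(\psi)$.
\item[(ii)] If $\ip{\psi_s'}{\psi_s}=\rho$ for all $s$, then $\frac1r\sum_{s\in S}U(\psi_s')^{\top}u_j(\psi)=\rho\,\theta_{r,j}\,u_{j-1}(\psi)$.
\item[(iii)] $\ip{u_j(\psi)}{u_j(\psi')}$ is the average of $\prod_{s\in B}\ip{\psi_s}{\psi_s'}$ over the $j$-subsets $B$ of $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), each $j$-subset of $S$ is produced $j$ times. In (ii), each $(j-1)$-subset is produced $r-j+1$ times, each time with the factor $\rho$. Both identities then follow from $\binom rj/\binom r{j-1}=(r-j+1)/j$. Part (iii) follows from the orthogonality of the summands.
\end{proof}

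Let $\Omega_1,\dots,\Omega_m$ be disjoint sets of size $M=100nN$, and let $\Omega$ be their union. We need the special case in which the sites are the points $\omega\in\Omega$, with $H_\omega=\mathbb R$ and $\psi_\omega=1$. In this case we write $\mathcal G_j$, $V_\omega$ and $v_j(S)$ for $\mathcal F_j$, $U(\psi_\omega)$ and $u_j(\psi)$. For a probability vector $\nu$ on $\Omega$, put $V(\nu)=\sum_\omega\nu(\omega)V_\omega$. Whenever a set appears in place of a probability vector, it stands for the uniform distribution on that set.

\begin{lemma}\label{lem_sets}
Let $S,S'\subseteq\Omega$ be $N$-sets and let $A\subseteq\Omega$ be an $n$-set.
\begin{enumerate}
\item[(i)] $(1-k|S\setminus S'|/N)_+\le\ip{v_k(S)}{v_k(S')}\le|S\cap S'|/N$.
\item[(ii)] $V_\omega^\top v_k(S)$ has norm $\sqrt{k/N}$ if $\omega\in S$, and it is zero otherwise.
\item[(iii)] $\|V(A)v_{k-1}(S)\|^2\le1/n+k/N$.
\end{enumerate}
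\end{lemma}
\begin{proof}
The inner product in (i) is the probability that a uniform $k$-subset of $S$ lies in $S'$. A union bound gives the lower estimate, and looking at one element gives the upper estimate. The squared norm in (ii) is the probability that such a subset contains $\omega$.

For (iii), let $v=v_{k-1}(S)$. Then $\|V_\omega v\|\le1$. For $\omega\ne\omega'$, the inner product $\ip{V_\omega v}{V_{\omega'}v}$ counts pairs of $(k-1)$-subsets $B,B'$ of $S$ for which $B\cup\{\omega\}=B'\cup\{\omega'\}$ has $k$ elements, each pair having weight $\binom N{k-1}^{-1}$. In such a pair $\omega'\in B$, and $B$ determines $B'$. The inner product is therefore at most $k/N$. Averaging over $\omega,\omega'\in A$ proves (iii).
\end{proof}

\subsection{Construction}

Set
\[
K=\min\{k,m\},\qquad T=100k^2,\qquad \alpha=\frac{1}{100kK},\qquad \theta=\theta_{N,k}.
\]
The hypotheses on $k$ give
\begin{equation}\label{eq_params}
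kK\le n,\qquad k\epsilon\le1,\qquad \frac1n+\frac kN\le\frac2{k^2},\qquad \frac{\epsilon}{\sqrt2}\le\theta\le\epsilon .
\end{equation}

\paragraph{Vectors held by the agents.}
For probability vectors $\nu,\nu^1,\dots,\nu^T$ on $\Omega_i$, define
\[
a(\nu)=\big(\sqrt{1-\alpha},\ \sqrt{\alpha n}\,\nu\big)\in\mathbb R\oplus\mathbb R^{\Omega_i},\qquad \psi_i(\nu^1,\dots,\nu^T)=a(\nu^1)\otimes\dots\otimes a(\nu^T).
\]
For $n$-sets $A,A'\subseteq\Omega_i$ and a point mass $\delta_\omega$, we have
\begin{equation}\label{eq_a}
\ip{a(A)}{a(A')}=1-\alpha\frac{|A\setminus A'|}{n},\qquad \ip{a(A)}{a(\Omega_i)}=1-\alpha+\frac{\alpha n}{M},\qquad \|a(\delta_\omega)\|^2\le1+\alpha n .
\end{equation}
In particular $a(A)$ is a unit vector. From now on, $\mathcal F_j$, $U$ and $u_j$ refer to the sites $1,\dots,m$ with $H_i=(\mathbb R\oplus\mathbb R^{\Omega_i})^{\otimes T}$.

\paragraph{Weights.}
Write $\theta_j=\theta_{m,j}$ and $W=\sum_{j=1}^K1/\theta_j$. We have
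\[
\frac1{\theta_j^2}=\frac{m^2}{m+1}\Big(\frac1j+\frac1{m-j+1}\Big),\qquad\text{so}\qquad \frac1{\theta_j}\le\sqrt{\frac mj}+\sqrt{\frac m{m-j+1}} .
\]
Summing over $j\le K$ gives $W\le4\sqrt{mK}$, and hence
\begin{equation}\label{eq_W}
\epsilon W\le4\sqrt{kK/n}\le4 .
\end{equation}
For $1\le j\le K$ put $c_{j-1}=(W\theta_j)^{-1/2}$, and put $c_K=1$. Then $\sum_{j<K}c_j^2=1$. Let $b_j=\theta_jc_{j-1}/c_j$. We have $b_j=\sqrt{\theta_j\theta_{j+1}}\le1$ for $j<K$, and $b_K=\theta_Kc_{K-1}\le1$.

\paragraph{Feasible sets.}
The variables have the components
\[
x_j\in\mathcal F_j\ \ (0\le j\le K),\qquad y_j\in\mathcal F_j\ \ (1\le j\le K),\qquad x_t^-\in\mathcal G_{k-1},\ \ x_t^+,y_t^+\in\mathcal G_k\ \ (1\le t\le T).
\]
An \emph{array} is a collection $\sigma=(S_i^t)_{i\le m,\,t\le T}$ of $n$-sets $S_i^t\subseteq\Omega_i$. Its column $t$ gives the $N$-set $S^t=\bigcup_iS_i^t$. Its row $i$ gives the unit vector $\psi_i^\sigma=\psi_i(S_i^1,\dots,S_i^T)$. Define the point $x(\sigma)$ by
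\[
x_j=c_j\,u_j(\psi^\sigma),\qquad x_t^-=\frac1k\,v_{k-1}(S^t),\qquad x_t^+=\frac1k\,v_k(S^t).
\]
Let $\X$ be the convex hull of all the points $x(\sigma)$.

Let $\Y=\Y_1\times\Y_2$. Here $\Y_1$ is the unit ball in the variables $(y_j)_j$. The set $\Y_2$ is the convex hull of zero and of all $(y_t^+)_t$ that have exactly one nonzero component, equal to $v_k(S)$ for some $N$-set $S$. On $\Z$ we have $\|x\|^2\le2+2T/k^2=202$ and $\|y\|^2\le2$, so $\Z$ lies in the ball of radius $15$.

\paragraph{Losses and distributions.}
With $\psi_i=\psi_i(\nu^1,\dots,\nu^T)$, define
\begin{equation}\label{eq_h}
h_i(x,y;\nu^1,\dots,\nu^T)=\epsilon W\sum_{j=1}^K\big\langle y_j,\ b_jx_j-U(\psi_i)x_{j-1}\big\rangle+k\sum_{t=1}^T\big\langle y_t^+,\ \theta x_t^+-V(\nu^t)x_t^-\big\rangle .
\end{equation}
This function is bilinear in $(x,y)$ and affine in each $\nu^t$ separately.

A data point is a tuple $\xi=(i,\tau,(S_i^t)_{t\ne\tau},\omega)$, where $\tau\le T$, the $S_i^t$ are $n$-subsets of $\Omega_i$, and $\omega\in\Omega_i$. Its loss is $h_i$ with $\nu^\tau=\delta_\omega$ and $\nu^t=S_i^t$ for $t\ne\tau$.

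An array $\sigma$ and an index $\tau$ determine distributions $P_1,\dots,P_m$. Under $P_i$, the first three entries of $\xi$ are fixed and $\omega$ is uniform on $\Omega_i$. These distributions do not depend on column $\tau$ of $\sigma$. Since $h_i$ is affine in $\nu^\tau$, we obtain $f_i$ by taking $\nu^\tau$ to be the empirical distribution of agent $i$'s draws of $\omega$. We obtain $R_i$ by taking $\nu^\tau=\Omega_i$. Denote the resulting population risks by $R^{\sigma,\tau}$ and $Q^{\sigma,\tau}$.

\subsection{Verification of the assumptions}

Fix a data point $\xi$. The two sums in \eqref{eq_h} involve disjoint sets of variables.

By \eqref{eq_params}, \eqref{eq_a} and \eqref{eq_W},
\[
(\epsilon W)^2\|\psi_i\|^2\le16\,\frac{kK}{n}\Big(1+\frac{n}{100kK}\Big)<25 .
\]
The first sum is therefore a bilinear form of norm at most $4+5=9$. Its gradient on $\Z$ has squared norm at most $81(2+1)=243$.

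The second sum is a bilinear form of norm at most $\sqrt2k$. Its gradients are linear in the variables, so it suffices to bound them at the generating points of $\X$ and $\Y_2$. At $x(\sigma')$, where $\sigma'=(S_i'^t)$, the gradient in $y_t^+$ is
\[
\theta\, v_k(S'^t)-V(\nu^t)\,v_{k-1}(S'^t).
\]
For $t=\tau$ its norm is at most $2$. For $t\ne\tau$ its norm is at most $(1+\sqrt2)/k$, by Lemma \ref{lem_sets}(iii) and \eqref{eq_params}. These components have total squared norm at most $4+100(1+\sqrt2)^2<587$. At a generating point of $\Y_2$, Lemma \ref{lem_sets}(ii) shows that the gradient in $x$ has squared norm at most $k^2(\theta^2+\epsilon^2)\le2$.

Thus the loss is $9k$-smooth, and its gradient on $\Z$ has norm less than $29$. After the quadratic term is added, the assumptions hold with $(G,L,\mu)=(30,10k,\mu_0)$.

\subsection{The populations have no common solution}

Fix $\sigma$ and $\tau$. Let $\bar\psi_i$ be $\psi_i^\sigma$ with its factor $a(S_i^\tau)$ replaced by $a(\Omega_i)$. Averaging \eqref{eq_h} over the agents gives
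\begin{equation}\label{eq_R}
R^{\sigma,\tau}(x,y)=\epsilon W\sum_{j=1}^K\Big\langle y_j,\ b_jx_j-\frac1m\sum_iU(\bar\psi_i)x_{j-1}\Big\rangle+k\sum_{t=1}^T\big\langle y_t^+,\ \theta x_t^+-V(\bar\nu^t)x_t^-\big\rangle,
\end{equation}
where $\bar\nu^\tau=\Omega$ and $\bar\nu^t=S^t$ for $t\ne\tau$. By Lemma \ref{lem_fock}(ii) and Lemma \ref{lem_sets}(ii), every $N$-set $S$ satisfies
\begin{equation}\label{eq_popV}
V(\Omega)^\top v_k(S)=\frac nM\,\theta\,v_{k-1}(S),\qquad\text{where }\frac nM\le0.01 .
\end{equation}

\begin{lemma}\label{lem_good}
For every $\sigma$ and $\tau$, $\min_\X Q^{\sigma,\tau}\le0.01\,\epsilon$.
\end{lemma}
\begin{proof}
Obtain $\sigma'$ from $\sigma$ by redrawing the sets in column $\tau$ uniformly and independently. Let $\bar x=\E\,x(\sigma')\in\X$. The vectors $\psi_i^{\sigma'}$ are independent with means $\bar\psi_i$, and each term of $u_j$ involves distinct agents. Hence $\bar x_j=c_ju_j(\bar\psi)$.

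Since $b_jc_j=\theta_jc_{j-1}$, Lemma \ref{lem_fock}(i) shows that the first sum in \eqref{eq_R} vanishes at $\bar x$ for all $y$. The same lemma shows that the terms with $t\ne\tau$ in the second sum vanish. Consider the remaining term at $y_\tau^+=v_k(S)$. All coordinates of the vectors $v_j$ are nonnegative, so by \eqref{eq_popV} and Lemma \ref{lem_sets}(i) this term is at most
\[
\theta\,\E\ip{v_k(S)}{v_k(S'^\tau)}\le\theta\,\frac{\E|S\cap S'^\tau|}{N}=\frac{\theta n}{M}\le0.01\,\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_bad}
For every $\sigma$ and every $x\in\X$, $\frac1T\sum_{\tau=1}^TQ^{\sigma,\tau}(x)\ge0.37\,\epsilon$.
\end{lemma}
\begin{proof}
Define $y^{(\tau)}\in\Y$ by
\[
y_j=-c_{j-1}u_j(\psi^\sigma),\qquad y_\tau^+=v_k(S^\tau),\qquad y_t^+=0\quad(t\ne\tau).
\]
We bound $\frac1T\sum_\tau R^{\sigma,\tau}(x,y^{(\tau)})$ from below. This expression is linear in $x$, so we may assume that $x=x(\sigma')$ for an array $\sigma'$. Put
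\[
d_i^t=\frac{|S_i^t\setminus S_i'^t|}{n},\qquad d_i=\frac1T\sum_td_i^t,\qquad d^t=\frac1m\sum_id_i^t,\qquad d=\frac1m\sum_id_i=\frac1T\sum_td^t .
\]

\emph{The first sum.} Let $\phi_j=\ip{u_j(\psi^\sigma)}{u_j(\psi^{\sigma'})}$. By Lemma \ref{lem_fock}(iii) and \eqref{eq_a}, $\phi_j\in[0,1]$ and $\phi_0=1$. By \eqref{eq_a}, the number $\rho=\ip{\bar\psi_i}{\psi_i^\sigma}$ does not depend on $i$ and is at least $1-\alpha$. Using Lemma \ref{lem_fock}(ii) and $Wc_{j-1}^2\theta_j=1$, we find that the first sum in \eqref{eq_R} equals
\begin{equation}\label{eq_chain}
\epsilon\sum_{j=1}^K(\rho\,\phi_{j-1}-\phi_j)\ \ge\ \epsilon\,(1-\phi_K-K\alpha)\ \ge\ \epsilon\,(0.99-\phi_K).
\end{equation}
We claim that $\phi_K\le e^{-kd/2}$. Since $\alpha T=k/K$, \eqref{eq_a} gives
\[
0\le\ip{\psi_i^\sigma}{\psi_i^{\sigma'}}=\prod_t(1-\alpha d_i^t)\le e^{-(k/K)d_i}.
\]
If $K=m$, then $\phi_K$ is the product of these $m$ numbers, so $\phi_K\le e^{-kd}$. If $K=k$, then the $i$th number is at most $e^{-d_i}\le1-d_i/2$, because $d_i\in[0,1]$. Maclaurin's inequality states that the average of the $k$-fold products of nonnegative numbers is at most the $k$th power of their mean. Hence $\phi_K\le(1-d/2)^k\le e^{-kd/2}$, which proves the claim.

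\emph{The second sum.} By \eqref{eq_popV}, Lemma \ref{lem_sets}(i) and \eqref{eq_params}, the second sum in \eqref{eq_R} equals
\begin{equation}\label{eq_feature}
\theta\ip{v_k(S^\tau)}{v_k(S'^\tau)}-\frac{n\theta}{M}\ip{v_{k-1}(S^\tau)}{v_{k-1}(S'^\tau)}\ \ge\ \epsilon\Big(\frac{(1-kd^\tau)_+}{\sqrt2}-0.01\Big).
\end{equation}

Add \eqref{eq_chain} and \eqref{eq_feature}, and average over $\tau$ using the convexity of $(\cdot)_+$. With $s=kd$ we obtain
\[
\frac1T\sum_\tau R^{\sigma,\tau}(x,y^{(\tau)})\ge\epsilon\Big(1-e^{-s/2}+\frac{(1-s)_+}{\sqrt2}-0.02\Big).
\]
The function $1-e^{-s/2}+(1-s)_+/\sqrt2$ is concave on $[0,1]$ and increasing on $[1,\infty)$. Its minimum is therefore $\min\{1/\sqrt2,\,1-e^{-1/2}\}>0.39$.
\end{proof}

\subsection{Completing the proof}

Adding $\frac{\mu_0}{2}(\|x\|^2-\|y\|^2)$ changes $Q^{\sigma,\tau}(x)$ by an amount in $[-\mu_0,101\mu_0]$. Lemmas \ref{lem_good} and \ref{lem_bad} therefore give, for both values of $\mu_0$,
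\begin{equation}\label{eq_avg}
\frac1T\sum_{\tau=1}^T\Big(Q^{\sigma,\tau}(x)-\min_\X Q^{\sigma,\tau}\Big)\ge0.36\,\epsilon-102\mu_0\ge\frac\epsilon4\qquad\text{for all }\sigma\text{ and all }x\in\X .
\end{equation}

Now choose the distributions at random. Draw $\tau$ uniformly, and draw the sets $S_i^t$ for $t\ne\tau$ uniformly and independently. Then draw the agents' samples. Let $\mathcal E$ be the event that each agent's $n$ values of $\omega$ are distinct. It is independent of the choice of distributions, and $\mathbb P(\mathcal E)\ge1-m\binom n2/M\ge0.99$.

On $\mathcal E$, let $S_i^\tau$ be the set of values drawn by agent $i$. This completes an array $\sigma$. Conditionally on $\mathcal E$, the array is uniformly distributed and independent of $\tau$. Moreover, on the whole ambient space,
\[
f_i(x,y)=h_i(x,y;S_i^1,\dots,S_i^T)+\frac{\mu_0}{2}\big(\|x\|^2-\|y\|^2\big),
\]
which depends on $\sigma$ alone. Hence, conditionally on $\mathcal E$, the index $\tau$ is uniform and independent of $(\sigma,\hat x)$.

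By \eqref{eq_avg}, the conditional expectation of the excess risk is at least $\epsilon/4$. The excess risk is nonnegative outside $\mathcal E$, so its expectation is at least $\epsilon/5$. Some fixed choice of the distributions attains at least this average. \qed

\section{Analysis of the proximal fixed points}

In this appendix $\mu>0$ and $\Gamma=\sqrt2G$.

\subsection{Technical Lemmas}

For a function $h$ on $\Z$ and points $z=(x,y)$, $w=(x',y')$, write
\[
[h](z,w)=h(x,y')-h(x',y).
\]
Then $\Gap(z)=\max_{w\in\Z}[R](z,w)$. The form $[h]$ is antisymmetric. If $h$ is $g$-Lipschitz, then $[h]$ is $\sqrt2g$-Lipschitz in each argument.

Suppose that $h$ satisfies Assumption \ref{as_lip}. Then $[h]$ is $\mu$-strongly concave in $w$, and this has two consequences. First, if $[h](z,w)\le\ip p{z-w}$ for all $w\in\Z$, then the difference of the two sides is maximized at $w=z$, and so
\begin{equation}\label{eq_strong}
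[h](z,w)\le\ip p{z-w}-\frac\mu2\|z-w\|^2 .
\end{equation}
Second, if $e$ is the midpoint of $z$ and $w$, then $0=[h](e,e)\ge-\frac\Gamma2\|z-w\|+\frac\mu8\|z-w\|^2$. Hence
\begin{equation}\label{eq_diam}
\mathrm{diam}(\Z)\le4\Gamma/\mu .
\end{equation}

\begin{lemma}\label{lem_prox}
Let $h,h'$ satisfy Assumption \ref{as_lip}, and let $0<\lambda\le1/\mu$.
\begin{enumerate}
\item[(i)] The map $\prox_h$ is a $(1+\lambda\mu)^{-1}$-contraction. For all $z,z'$ in the ambient space,
\[
\ip{F_h(z)-F_h(z')}{z-z'}\ge\frac\lambda2\|F_h(z)-F_h(z')\|^2+\frac\mu4\|z-z'\|^2 .
\]
\item[(ii)] For $z,w\in\Z$, we have $\|F_h(z)\|\le\Gamma$ and
\[
[h](z,w)\le\ip{F_h(z)}{z-w}-\frac\mu4\|z-w\|^2+\lambda G^2 .
\]
\item[(iii)] If $h-h'$ is $g$-Lipschitz on $\Z$, then $\|F_h(z)-F_{h'}(z)\|\le\sqrt2g$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $J=\prox_h(z)$ and $p=F_h(z)$, so that $z=J+\lambda p$. Apply \eqref{eq_strong}, with the zero vector and modulus $\mu+1/\lambda$, to the objective that defines $J$. Expanding the squares gives
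\begin{equation}\label{eq_opt}
[h](J,w)\le\ip p{J-w}-\frac\mu2\|J-w\|^2\qquad\text{for all }w\in\Z .
\end{equation}

(i) Let $\delta z,\delta J,\delta p$ be the differences between the quantities at $z$ and at $z'$. Adding two copies of \eqref{eq_opt} gives $\ip{\delta p}{\delta J}\ge\mu\|\delta J\|^2$. Hence $\ip{\delta z}{\delta J}\ge(1+\lambda\mu)\|\delta J\|^2$, which proves the contraction property. Also $\ip{\delta p}{\delta z}\ge\lambda\|\delta p\|^2+\mu\|\delta J\|^2$. Since $\lambda\mu\le1$, we have $\frac\mu4\|\delta z\|^2\le\frac\mu2\|\delta J\|^2+\frac\lambda2\|\delta p\|^2$, and the inequality follows.

(ii) Taking $w=z$ in \eqref{eq_opt} gives $\lambda\|p\|^2\le-[h](J,z)\le\Gamma\lambda\|p\|$, so $\|p\|\le\Gamma$. For general $w$,
\[
[h](z,w)\le[h](J,w)+\Gamma\lambda\|p\|\le\ip p{z-w}-\lambda\|p\|^2-\frac\mu2\|J-w\|^2+\Gamma\lambda\|p\| .
\]
Now use $\frac\mu4\|z-w\|^2\le\frac\mu2\|J-w\|^2+\frac\lambda2\|p\|^2$ and $\Gamma\|p\|-\frac12\|p\|^2\le G^2$.

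(iii) Let $J',p'$ correspond to $h'$ at the same point $z$. Adding \eqref{eq_opt} for $h$ and for $h'$ gives $[h-h'](J,J')\le-\lambda\|p-p'\|^2$. The left side is at least $-\sqrt2g\|J-J'\|=-\sqrt2g\lambda\|p-p'\|$.
\end{proof}

Let $\E_i$ denote expectation over the data of agent $i$ with all other data held fixed, and let $\Delta_i=I-\E_i$. By independence, the $\Delta_i$ are commuting orthogonal projections on square-integrable vector-valued functions of the data. The next lemma bounds the population gap of a point that carries a stable certificate of empirical optimality.

\begin{lemma}\label{lem_transfer}
Let $z\in\Z$ and $p_1,\dots,p_m$ be functions of the data, with $\|p_i\|\le\Gamma$. Suppose that for all data, all $i$ and all $w\in\Z$,
\[
[f_i](z,w)\le\ip{p_i}{z-w}-\frac\mu4\|z-w\|^2+\beta\qquad\text{and}\qquad\sum_i\ip{p_i}{z-w}\le0 .
\]
Then
\[
\E\,\Gap(z)\le\beta+\frac1{\mu m^2}\sum_{i,j}\E\|\Delta_jp_i\|^2+\frac{8\Gamma}m\sum_i\E\|\Delta_iz\| .
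\]
\end{lemma}
\begin{proof}
Fix a deterministic $w\in\Z$ and put
\[
\Phi(h,p,z)=[h](z,w)-\ip p{z-w}+\frac\mu4\|z-w\|^2 .
\]
This is affine in $(h,p)$. If $h$ is $G$-Lipschitz and $\|p\|\le\Gamma$, then by \eqref{eq_diam} it is $4\Gamma$-Lipschitz in $z\in\Z$. Hence
\[
\Phi(f_i,p_i,\E_iz)\le\beta+4\Gamma\|\Delta_iz\| .
\]
The point $\E_iz$ does not depend on agent $i$'s data. Applying $\E_i$ therefore replaces $(f_i,p_i)$ by $(R_i,\E_ip_i)$ on the left. Moving the last argument back to $z$ gives
\[
\Phi(R_i,\E_ip_i,z)\le\beta+4\Gamma\big(\|\Delta_iz\|+\E_i\|\Delta_iz\|\big).
\]
This holds for every $w$ and every dataset, and the right side does not involve $w$.

Put $e=\frac1m\sum_i\Delta_ip_i$. Averaging over $i$ and using the second hypothesis, we get
\[
[R](z,w)\le-\ip e{z-w}-\frac\mu4\|z-w\|^2+\beta+\frac{4\Gamma}m\sum_i\big(\|\Delta_iz\|+\E_i\|\Delta_iz\|\big).
\]
The first two terms add up to at most $\|e\|^2/\mu$. We may now maximize over $w$ and take expectations. Finally, because the projections commute,
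\[
\E\ip{\Delta_ip_i}{\Delta_jp_j}=\E\ip{\Delta_i\Delta_jp_i}{\Delta_j\Delta_ip_j}\le\frac12\big(\E\|\Delta_jp_i\|^2+\E\|\Delta_ip_j\|^2\big).
\]
Summing over $i$ and $j$ gives $\E\|e\|^2\le m^{-2}\sum_{i,j}\E\|\Delta_jp_i\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_prox}}

Let $z=z_\lambda$ and $p_i=F_{f_i}(z)$, so that $\sum_ip_i=0$. By Lemma \ref{lem_prox}(ii), the hypotheses of Lemma \ref{lem_transfer} hold with $\beta=\lambda G^2$.

Replace one sample of agent $j$, and mark the new quantities with a prime. The function $f_j-f_j'$ is $(2G/n)$-Lipschitz. By Lemma \ref{lem_prox}(iii), the vector
\[
\sum_iF_{f_i}(z')=F_{f_j}(z')-F_{f_j'}(z')
\]
has norm at most $2\Gamma/n$. Summing Lemma \ref{lem_prox}(i) over the agents gives
\[
\frac\lambda2\sum_i\|F_{f_i}(z)-F_{f_i}(z')\|^2+\frac{m\mu}4\|z-z'\|^2\le\frac{2\Gamma}n\|z-z'\| .
\]
It follows that $\|z-z'\|\le8\Gamma/(\mu N)$. Maximizing over $\|z-z'\|$ shows that the sum on the left is at most $8\Gamma^2/(\lambda\mu mn^2)$. Accounting also for the change in $f_j$, we obtain
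\[
\sum_i\|p_i-p_i'\|^2\le\frac{16\Gamma^2}{\lambda\mu mn^2}+\frac{8\Gamma^2}{n^2}.
\]

The Efron--Stein inequality, applied coordinatewise to the samples of agent $j$, states that
\[
\E\|\Delta_jX\|^2\le\frac12\sum_{s=1}^n\E\|X-X^{(s)}\|^2,
\]
where $X^{(s)}$ is computed with $\xi_{j,s}$ replaced by an independent copy. Therefore
\[
\E\|\Delta_jz\|\le\frac{4\sqrt2\,\Gamma}{\mu m\sqrt n},\qquad\sum_i\E\|\Delta_jp_i\|^2\le\frac{8\Gamma^2}{\lambda\mu mn}+\frac{4\Gamma^2}n .
\]
Lemma \ref{lem_transfer} now gives
\[
\E\,\Gap(z)\le\lambda G^2+\frac{16G^2}{\lambda\mu^2m^2n}+\frac{8G^2}{\mu N}+\frac{64\sqrt2\,G^2}{\mu m\sqrt n}.
\]
Since $N\ge m\sqrt n$ and $8+64\sqrt2<99$, the theorem follows. \qed

\subsection{Proof of Proposition \ref{prop_emp}}

Regard each sample as a separate agent. This changes neither $f$ nor $R$.

For the first bound, average Lemma \ref{lem_prox}(ii) over the samples, with $z=\tilde z_\lambda$ and $w=z_{\rm emp}$. We get
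\[
0\le[f](\tilde z_\lambda,z_{\rm emp})\le-\frac\mu4\|\tilde z_\lambda-z_{\rm emp}\|^2+\lambda G^2 .
\]
So the two points are within $2G\sqrt{\lambda/\mu}$ of each other. Take $\lambda=N^{-4/3}/\mu$. Theorem \ref{thm_prox} for $(N,1)$ and the Lipschitz continuity of the gap give
\[
\E\,\Gap(z_{\rm emp})\le\frac{G^2}\mu\Big(N^{-4/3}+16N^{-2/3}+\frac{99}N+2\sqrt2\,N^{-2/3}\Big)\le\frac{119G^2}{\mu N^{2/3}} .
\]

For the second bound, let $L<\infty$. Index the samples by $s$, and let $p_s=(\nabla_xl,-\nabla_yl)(z_{\rm emp};\xi_s)$. Convexity, \eqref{eq_strong} and first-order optimality show that Lemma \ref{lem_transfer} applies with $\beta=0$. If one sample is replaced, then \eqref{eq_strong} gives
\[
\mu\|z_{\rm emp}-z_{\rm emp}'\|^2\le-[f-f'](z_{\rm emp},z_{\rm emp}')\le\frac{2\Gamma}N\|z_{\rm emp}-z_{\rm emp}'\| .
\]
Hence $\|\Delta_sz_{\rm emp}\|\le2\Gamma/(\mu N)$, and $\|\Delta_{s'}p_s\|\le2\Gamma\kappa/N$ for $s'\ne s$. Also $\E\|\Delta_sp_s\|^2\le G^2$. Lemma \ref{lem_transfer} yields
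\[
\E\,\Gap(z_{\rm emp})\le\frac{G^2}{\mu N}+\frac{8G^2\kappa^2}{\mu N^2}+\frac{32G^2}{\mu N}.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm_conv}}

The contraction argument is standard for splitting methods; see \cite{Gis17}. Both choices of $F_i$ satisfy the inequality of Lemma \ref{lem_prox}(i), the second by Jensen's inequality. Each $F_i$ is thus Lipschitz and monotone on the whole space, so the local equations have unique solutions.

Take two points with difference $\delta\zeta$, and let $\delta F$ be the difference of their images under $F_i$. Put $X=\|\delta\zeta\|^2+\gamma^2\|\delta F\|^2$ and $s=\gamma\mu/2=\sqrt{\lambda\mu/2}$. By the choice of $\gamma$, Lemma \ref{lem_prox}(i) says that $2\gamma\ip{\delta F}{\delta\zeta}\ge sX$. Therefore
\[
\|\delta\zeta-\gamma\,\delta F\|^2\le\frac{1-s}{1+s}\,\|\delta\zeta+\gamma\,\delta F\|^2\le e^{-2s}\|\delta\zeta+\gamma\,\delta F\|^2 .
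\]
So each local map $a_i^{t-1}\mapsto b_i^t$ is an $e^{-s}$-contraction. The map $(b_i)_i\mapsto(2\bar b-b_i)_i$ is an isometry.

Since $\sum_iF_i(z^*)=0$, the points $a_i^*=z^*+\gamma F_i(z^*)$ and $b_i^*=z^*-\gamma F_i(z^*)$ form a fixed point of the iteration, and $\bar b^*=z^*$. By \eqref{eq_diam} and Lemma \ref{lem_prox}(ii), $\|a_i^0-a_i^*\|\le4\Gamma/\mu+\gamma\Gamma\le8G/\mu$. Hence
\[
\|z^t-z^*\|^2\le\|\bar b^t-z^*\|^2\le\frac1m\sum_i\|b_i^t-b_i^*\|^2\le e^{-2st}\Big(\frac{8G}{\mu}\Big)^2 .\qquad\qed
\]

\section{Proofs of Theorem \ref{thm_main} and the corollaries}\label{apx_main}

\subsection{Proof of Theorem \ref{thm_main}(a)}

We first recall the classical bounds $\Omega(GD/\sqrt N)$ and $\Omega(G^2/(\mu N))$, which hold for all estimators. Take $\Y=\{0\}$. In case (CC), let $l=\xi x$ on $[-D,D]$ with $\xi\in\{\pm G\}$. In case (SC), let $l=\frac\mu2x^2+\xi x$ on $[-\frac G{2\mu},\frac G{2\mu}]$ with $\xi\in\{\pm G/2\}$. Let the sign of $\xi$ have mean $1/(4\sqrt N)$ or $-1/(4\sqrt N)$. By Pinsker's inequality, the total variation distance between the two laws of the data is bounded away from one. An output on the wrong side of zero incurs an excess risk of the stated order. This proves (a) whenever $k^*$ is bounded by a universal constant.

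In case (CC), let
\[
k=\big\lfloor\min\{LD/(5G),\ N^{1/3},\ n^{1/2}\}\big\rfloor .
\]
If $k=0$, then $k^*\le6$ and we are done. Otherwise $k=\Omega(k^*)$. Take the loss of Proposition \ref{prop_lower} with $\mu_0=0$, and replace it by $\frac{GD}{450}\,l(15z/D;\xi)$ on the domain $\frac D{15}\Z$. The new loss is $G$-Lipschitz, and its smoothness constant is $5kG/D\le L$. The lower bound becomes $\frac{GD}{2250}\sqrt{k/N}$.

In case (SC), let
\[
k=\big\lfloor\min\{10^{-8}\kappa^2/N,\ N^{1/3},\ n^{1/2}\}\big\rfloor .
\]
Again $k^*$ is bounded if $k=0$, and $k=\Omega(k^*)$ otherwise. Take $\mu_0=\epsilon/1000$ in Proposition \ref{prop_lower}. The condition number is $10k/\mu_0=10^4\sqrt{kN}\le\kappa$, and the lower bound is $\epsilon/5=k/(5000\mu_0N)$. Rescaling the values and the arguments of the loss turns $(30,\mu_0)$ into any prescribed pair $(G,\mu)$. It preserves both the condition number and the ratio of the excess risk to $G^2/\mu$. \qed

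\subsection{Proof of Theorem \ref{thm_main}(b)}

In case (SC), use $z_{\rm emp}$ or $z_\lambda$ with $\lambda=1/(\mu m\sqrt n)$, whichever has the smaller bound in Proposition \ref{prop_emp} and Theorem \ref{thm_prox}. Both are objective-based, and the smaller bound is $\mathcal O(G^2k^*/(\mu N))$.

In case (CC), add $\frac\eta2(\|x\|^2-\|y\|^2)$ to the loss, where $\eta=\frac GD\sqrt{k^*/N}$. The new local empirical risks are determined by the old ones. Since $k^*\le2N$, the new loss satisfies the assumptions with constants $(3G,L+\eta,\eta)$. At every point, the original gap exceeds the new gap by at most $\eta D^2/2$. The new condition number $\kappa'$ satisfies
\[
\frac{\kappa'^2}N\le2+\frac{2(LD/G)^2}{k^*}.
\]
If the minimum in \eqref{eq_cc} is attained by $LD/G$, the right side is at most $2+2k^*$. Otherwise that minimum is attained by a term that also appears in \eqref{eq_sc}. In either event, the quantity $k^*$ of \eqref{eq_sc} for the new loss is $\mathcal O(k^*)$. Case (SC) now gives an expected gap of
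\[
\mathcal O\Big(\frac{G^2k^*}{\eta N}+\eta D^2\Big)=\mathcal O\Big(GD\sqrt{k^*/N}\Big).\qquad\qed
\]

\subsection{Proofs of Corollaries \ref{cor_pooled} and \ref{cor_sample}}

For the lower bound in Corollary \ref{cor_pooled}, take the instance of Theorem \ref{thm_main}(a) for one agent with $N$ samples, and give its distribution to all $m$ agents. The function $f$ then has the same law as the empirical risk of that single agent. For the upper bound, use Proposition \ref{prop_emp}, preceded in case (CC) by the regularization above with $k^*$ taken from $r(1,N)$.

The first claim of Corollary \ref{cor_sample} is Theorem \ref{thm_prox} for $(N,1)$. The second follows from the first and the same regularization with $\eta=G/(D\sqrt N)$. \qed

\end{document}
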